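\documentclass[conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Hn}{\mathbb{H}^n}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Speed Thresholds for Enclosing a Moving Leader at a Fixed Distance on a Hyperboloid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Followers that hold parallel-transported offsets of length $r$ from a unit-speed leader on the hyperboloid $\Hn$ may have to move at speed $\cosh r$. This paper determines how much of that speed is necessary when the followers need only stay at distance $r$ and keep the leader in their convex hull. The followers are points that may coincide, and accelerations are unrestricted. For every $n\ge2$ and $r>0$, the infimal speed for $n+1$ followers is $(1+(1-n^{-2})\sinh^2r)^{1/2}$. The infimum over all finite teams is $(1+\frac34\sinh^2r)^{1/2}$, independently of the dimension. Three followers attain this value in the plane, whereas no finite team attains it when $n\ge3$. If the followers know the leader's route in advance, the coefficient $\frac34$ becomes $\frac12$. The large teams are built from a reachability dichotomy for controlled M\"obius flows on a sphere. Above the thresholds, double-integrator agents can accomplish the task from arbitrary initial states.
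\end{abstract}

\section{Introduction}
In escort and surveillance missions, a multi-agent system has to surround a moving vehicle while keeping a prescribed distance from it. Euclidean versions of this task are well studied. Available designs include decentralized encirclement \cite{franchi} and enclosing patterns that are rotated and scaled to reduce a motion cost \cite{aranda}. Speed is no obstacle in flat space, since followers that copy the leader's velocity preserve all relative positions. This fact also underlies multi-pursuer capture strategies \cite{bopardikar}.

On the hyperboloid $\Hn$, coordination results cover flocking \cite{ahn}, rendezvous \cite{li}, and, on hyperbolic manifolds, pursuit \cite{irsic}. The work closest to ours is that of Shukla, Shaha, Rajeevsarathy, and Sen \cite{source}. Their followers track virtual targets whose offsets are parallel along the leader's trajectory. They show that a virtual target at distance $r$ moves at most $\cosh r$ times as fast as the leader, and their formula gives equality when the leader moves orthogonally to the offset. Their example is a triangle enclosing the leader.

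It is natural to ask whether the factor $\cosh r$ is forced by the curvature or results from using parallel transport. The followers could rotate the formation, deform it, or relieve one another at the exposed positions. We are not aware of earlier work on the least speed needed when all such maneuvers are allowed.

We consider point followers at distance $r>0$ from a leader of speed at most one in $\Hn$, $n\ge2$, with no acceleration or collision constraints. Put
\begin{equation}\label{eq:Sigma}
\Sigma(s)=\sqrt{1+s^2\sinh^2r},
\end{equation}
so that parallel transport needs the speed $\Sigma(1)$. Our contributions are the following.
\begin{itemize}
\item Parallel transport is optimal exactly for teams of $2$ to $n$ followers. For $n+1$ followers the threshold is $\Sigma(\sqrt{1-n^{-2}})$.
\item The threshold over all finite teams is $\Sigma(\sqrt3/2)$ in every dimension. In the plane a fourth follower never helps. For $n\ge3$, every team size is strictly outperformed by some larger one.
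\item If the leader's route is known in advance, the threshold over all finite teams is $\Sigma(1/\sqrt2)$. A finite preview horizon suffices at every larger speed.
\end{itemize}

Several ingredients have antecedents. The drift of our reduced model is the bicycle equation. Its flow is M\"obius by results of Foote and of Levi and Tabachnikov; see \cite[Theorem 3]{bor}. Lemma \ref{lem:dichotomy} is a finite-time relative of the Morse decompositions of flows on flag bundles \cite{patrao}. Defeating a finite population one member at a time, as in Theorem \ref{thm:lower}(ii), and splitting a large one over all available moves, as in Theorem \ref{thm:main}, are familiar from population games on automata \cite{bertrand}. None of these results is needed in our proofs.

Section \ref{sec:prelim} fixes notation and Section \ref{sec:problem} states the problem. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:reach} develops reachability tools, which yield the matching protocols in Sections \ref{sec:causal} and \ref{sec:preview}. Section \ref{sec:example} gives an example, and Section \ref{sec:conc} concludes.

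\section{Preliminaries on Hyperbolic Space}\label{sec:prelim}
We use the form $\ip{x}{y}_M=-x_0y_0+\sum_{j=1}^nx_jy_j$ and the model $\Hn=\{x:\ip{x}{x}_M=-1,\ x_0>0\}$, in which $\cosh d(x,y)=-\ip{x}{y}_M$ \cite{lee}. The norm of a tangent vector is $\|\cdot\|_M$. Products and norms without a subscript are Euclidean.

Let $\Sp$ be the unit sphere of $\R^n$, and let $\Pi_q=I-qq^\top$ for $q\in\Sp$. On $\Sp$, ``within $\delta$'' refers to angular distance, and $C(c,\beta)$ is the closed cap with center $c$ and angular radius $\beta$.

Let $x_L(t)$ be the leader's position, and let $E(t):\R^n\to T_{x_L(t)}\Hn$ be an orthonormal frame that is parallel along its trajectory. The \emph{heading} $h(t)\in\R^n$ is defined by $v_L=\dot x_L=Eh$. In ambient coordinates,
\begin{equation}\label{eq:frame}
\dot x_L=Eh,\qquad \dot E\xi=\ip{h}{\xi}\,x_L\quad(\xi\in\R^n).
\end{equation}
We fix $x_L(0)$ and $E(0)$. The trajectory and the heading then determine each other on every interval $[0,t]$.

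A follower at distance $d>0$ has position $x=\cosh d\;x_L+\sinh d\;Eq$, where $q\in\Sp$ is its \emph{bearing}. By \eqref{eq:frame}, its velocity is
\begin{align*}
v={}&(\dot d+\ip hq)(\sinh d\;x_L+\cosh d\;Eq)\\
&+E(\cosh d\;\Pi_qh+\sinh d\;\dot q).
\end{align*}
The two terms are orthogonal, so
\begin{equation}\label{eq:speed}
\|v\|_M^2=(\dot d+\ip hq)^2+|\cosh d\;\Pi_qh+\sinh d\;\dot q|^2 .
\end{equation}

\begin{definition}
The margin of a nonempty compact set $Q\subset\Sp$ is $m(Q)=\min_{w\in\Sp}\max_{q\in Q}\ip qw$.
\end{definition}
The Klein model centered at $x_L$ shows that the leader lies in the convex hull of the followers if and only if their bearings have nonnegative margin. If every point of $Q$ is within $\delta$ of $Q'$, then $m(Q')\ge m(Q)-\delta$.

The following tracking result is used only in Corollary \ref{cor:double}. Here $P_{x^*}^x$ denotes parallel transport along the geodesic from $x^*$ to $x$.
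\begin{lemma}[{\cite[Theorem 1]{source}}]\label{lem:track}
Let $x^*$ be a smooth curve in $\Hn$ with bounded velocity $v^*$, and let $k_p,k_d>0$. Every solution of $\dot x=v$,
\begin{equation}\label{eq:controller}
\frac{Dv}{dt}=\frac{D}{dt}\big(P_{x^*}^xv^*\big)+k_p\log_xx^*-k_d\big(v-P_{x^*}^xv^*\big)
\end{equation}
satisfies $d(x,x^*)\to0$ and $\|v-P_{x^*}^xv^*\|_M\to0$.
\end{lemma}

\section{Enclosing Problem Formulation}\label{sec:problem}
Fix $n\ge2$ and $r>0$. We choose the unit of time so that the leader's speed bound is one.
\begin{assumption}\label{ass:leader}
The heading $h:[0,\infty)\to\R^n$ is smooth and $|h|\le1$. It is otherwise arbitrary.
\end{assumption}

\begin{definition}
A protocol for $N\ge2$ followers assigns to each such heading $C^1$ curves $x_1,\dots,x_N:[0,\infty)\to\Hn$. It is causal if, for each $t$, the curves on $[0,t]$ depend only on $h|_{[0,t]}$. It encloses the leader at speed $\sigma$ if, for every heading,
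\begin{enumerate}
\item[(F1)] $d(x_i(t),x_L(t))\to r$ for all $i$;
\item[(F2)] $\limsup_{t\to\infty}\|\dot x_i(t)\|_M\le\sigma$ for all $i$;
\item[(F3)] $x_L(t)$ lies in the convex hull of $x_1(t),\dots,x_N(t)$ for all large $t$.
\end{enumerate}
\end{definition}
Let $\sigma_N$ be the infimum of such $\sigma$ over causal protocols. Let $\sigma_N^{\rm p}$ be the infimum over all protocols, that is, with \emph{preview} of the route. Both are non-increasing in $N$, because a follower can be duplicated.

The virtual targets of \cite{source} have constant bearings. By \eqref{eq:speed}, two of them with antipodal bearings give $\sigma_N\le\cosh r$.

\section{Speed Limits Imposed by the Leader}\label{sec:lower}
The lower bounds use leaders that alternate quick turns with long geodesic runs. Let $t_0=0$ and $t_k=t_{k-1}+1/k+k$, and let $w_0,w_1,\ldots\in\Sp$. During $[t_{k-1},t_{k-1}+1/k]$, a \emph{zigzag heading} moves from $w_{k-1}$ to $w_k$ along the chord, using a smooth cutoff that is constant near both ends. It then equals $w_k$ until $t_k$.

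Against a causal protocol, $w_{k+1}$ may be chosen as a function of the bearings $q_i(t_k)$. If some bearing is undefined, we choose $w_{k+1}$ arbitrarily. Under (F1), this happens only finitely often.

\begin{lemma}\label{lem:sweep}
Let $0<\rho<1$ and $\sigma<\Sigma(\sqrt{1-\rho^2})$. Suppose that a follower satisfies (F1) and (F2) for a zigzag heading. Then, for all large $k$,
\[
\ip{q(t_k)}{w_{k+1}}\le\rho\ \Longrightarrow\ \ip{q(t_{k+1})}{w_{k+1}}\le-\rho .
\]
\end{lemma}
\begin{proof}
Choose $\rho_1\in(\rho,1)$ with $\sigma<\Sigma(\sqrt{1-\rho_1^2})$. On the run with heading $w=w_{k+1}$, we have $\dot v_L=x_L$ by \eqref{eq:frame}. Put
\[
\chi=\cosh d,\quad z=\ip{x}{v_L}_M,\quad y=z/\chi=\ip qw\tanh d .
\]
Then $\dot z=\ip{v}{v_L}_M-\chi$ and $\dot\chi=-\ip{v}{x_L}_M-z$. The vector $\chi v_L+zx_L$ is tangent to $\Hn$ at $x$, and its norm is $\ell=\chi\sqrt{1-y^2}$. Hence
\[
\chi^2\dot y=\ip{v}{\chi v_L+zx_L}_M-\ell^2\le\ell\,(\|v\|_M-\ell).
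\]
If $|y|\le\rho_1\tanh r$, then $\ell\ge\cosh d\,(1-\rho_1^2\tanh^2r)^{1/2}$. This lower bound tends to $\Sigma(\sqrt{1-\rho_1^2})>\sigma$. Thus there is $\kappa>0$ such that, on all late runs, $\dot y\le-\kappa$ whenever $|y|\le\rho_1\tanh r$.

By \eqref{eq:speed}, $|\dot q|$ is bounded for large times, so $q$ moves by $O(1/k)$ during the turn. If $\ip{q(t_k)}{w}\le\rho$ and $k$ is large, the run therefore starts with $y<\rho_1\tanh r$. From time $2/\kappa$ into the run until its end, we have $y\le-\rho_1\tanh r$. Since $d\to r$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumption \ref{ass:leader}, the following hold.
\begin{enumerate}
\item[(i)] $\sigma_N=\cosh r$ for $2\le N\le n$, and $\sigma_{n+1}\ge\Sigma(\sqrt{1-n^{-2}})$.
\item[(ii)] $\sigma_N\ge\Sigma(\sqrt3/2)$ for all $N$. If $n\ge3$, there is $\kappa_n>0$, depending only on $n$, such that
\[
\sigma_N^2\ge1+\big(\tfrac34+\kappa_nN^{-2/(n-2)}\big)\sinh^2r .
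\]
\item[(iii)] $\sigma_N^{\rm p}\ge\Sigma(1/\sqrt2)$ for all $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each part we specify $\rho$, suppose that a protocol encloses the leader at a speed $\sigma<\Sigma(\sqrt{1-\rho^2})$, and contradict (F3). Call follower $i$ \emph{behind at $t_k$} if $\ip{q_i(t_k)}{w_k}\le-\rho$. When all followers are behind, the margin is negative.

\noindent\textbf{Part (i):} At most $n$ bearings have margin at most $0$, because their convex hull has empty interior.

Any $n+1$ bearings have margin at most $1/n$. This is the classical Euler inequality for simplices, whose proof we recall. If the margin $m$ is positive, the bearings span a simplex containing the ball of radius $m$ about the origin. Let $\nu_j$ be the outer unit normal of the facet opposite $q_j$. Evaluating at the centroid of that facet gives $m\le\frac1n\ip{\nu_j}{\sum_iq_i-q_j}$. Averaging with convex weights $\mu_j$ such that $\sum_j\mu_j\nu_j=0$ gives $m\le1/n$.

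Take any $\rho\in(0,1)$ if $N\le n$, and take $\rho=1/n$ if $N=n+1$. Let $w_{k+1}$ minimize $\max_i\ip{q_i(t_k)}{w}$. By Lemma \ref{lem:sweep}, all followers are behind at $t_{k+1}$ for every large $k$. For $N\le n$, let $\rho\to0$.

\noindent\textbf{Part (ii):} If $n=2$, put $\alpha=0$. If $n\ge3$, put $\alpha=a_nN^{-1/(n-2)}$. Here $a_n\in(0,1)$ is so small that, by comparison of areas, $2N$ caps of radius $\alpha$ cannot cover an $(n-2)$-dimensional unit sphere. Take
\[
\rho=\frac{\cos\alpha}{1+\cos\alpha}=\frac{1-\tan^2(\alpha/2)}2,\qquad 1-\rho^2\ge\frac34+\frac{\alpha^2}{16}.
\]
At time $t_k$, select a follower $f$ that is not behind, or any follower if all are behind. By the choice of $\alpha$, there is a unit vector $e\perp w_k$ with $|\ip{q_i}{e}|\le|\Pi_{w_k}q_i|\cos\alpha$ for all $i$. Choose its sign so that $\ip{q_f}{e}\le0$, and set
\[
w_{k+1}=\rho\,w_k+\sqrt{1-\rho^2}\;e .
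\]
Then $\ip{q_f}{w_{k+1}}\le\rho$. Every follower that is behind satisfies
\[
\ip{q_i}{w_{k+1}}\le-\rho^2+(1-\rho^2)\cos\alpha=\rho .
\]
By Lemma \ref{lem:sweep}, for large $k$ these followers and $f$ are behind at $t_{k+1}$. Hence all followers are behind at $t_k$ for every large $k$.

\noindent\textbf{Part (iii):} Take any $\rho\in(1/\sqrt2,1)$. Let $w_k$ alternate between two fixed orthogonal vectors, so the heading does not depend on the followers. A follower that is behind at $t_k$ has $\ip{q_i(t_k)}{w_{k+1}}\le\sqrt{1-\rho^2}<\rho$. For large $k$, it is therefore behind at $t_{k+1}$ too.

Thus each follower is either behind at $t_k$ for all large $k$ or, by Lemma \ref{lem:sweep}, has $\ip{q_i(t_k)}{w_{k+1}}>\rho$ for all large $k$. In both cases,
\[
\ip{q_i(t_k)}{w_{k+1}-w_k}\ge\rho-\sqrt{1-\rho^2}>0 .
\]
The margin at $t_k$ is therefore negative. Let $\rho\to1/\sqrt2$.
\end{proof}

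\begin{remark}
Allowing larger distances changes little. Replace (F1) by $r\le\liminf d\le\limsup d<\infty$. On a run with heading $w$, put $a=\ip qw$ and $b=\sqrt{1-a^2}$. Then \eqref{eq:speed} gives $\dot a\sinh d\le b(\|v\|_M-b\cosh d)$. Using $a$ in place of $y$, we obtain Lemma \ref{lem:sweep} for $\sigma<\sqrt{1-\rho^2}\cosh r$. The lower bounds $\Sigma(s)$ above thus become $s\cosh r$. Their squares drop only by $1-s^2$.
\end{remark}

\section{Reachability on the Sphere of Bearings}\label{sec:reach}
In Sections \ref{sec:reach}--\ref{sec:preview}, $t$ denotes physical time multiplied by $\tanh r$. The heading is reparametrized without changing its values. From Lemma \ref{lem:cap} to the end of this section, $h$ may be any continuous function with $|h|\le1$.

\begin{definition}
An $s$-path is a Lipschitz curve $q$ in $\Sp$ whose control
\begin{equation}\label{eq:path}
u=\dot q+\Pi_qh
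\end{equation}
satisfies $|u|\le s$ almost everywhere. An $s$-scheme assigns to each heading $N$ $s$-paths on $[0,\infty)$ whose margin is at all times bounded below by a positive constant. Causality of a scheme is defined as for protocols.
\end{definition}

\begin{lemma}\label{lem:realize}
Given an $s$-scheme and $\sigma>\Sigma(s)$, there is a protocol with smooth trajectories such that, at all times, the distances equal $r$, the speeds are at most $\sigma$, and the margin is bounded below by a positive constant. It looks no further ahead than the scheme.
\end{lemma}
\begin{proof}
Place a follower at distance $r$ with an $s$-path as its bearing. By \eqref{eq:speed} and the Cauchy--Schwarz inequality, its physical velocity satisfies
\begin{align}
\|v\|_M^2&=\ip hq^2+\frac{|\Pi_qh+\sinh^2r\;u|^2}{1+\sinh^2r}\notag\\
&\le|h|^2+|u|^2\sinh^2r\le\Sigma(s)^2 .\label{eq:transfer}
\end{align}

It remains to smooth the paths. For $t<0$ set $h=0$ and $q=q(0)$, and let $H(t)=\int_0^th$. Take a smooth probability density $\varphi$ supported in $[0,\eta]$, and put
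\[
p=\varphi*(q+H)-H,\qquad \hat q=p/|p| .
\]
The derivative of $q+H$ is $u+\ip hqq$, so $|p-q|\le(s+1)\eta$. For small $\eta$, the curve $\hat q$ is smooth on $[0,\infty)$, and it uses no future values of $q$ or $h$. Moreover,
\[
\dot{\hat q}+\Pi_{\hat q}h=\frac{\Pi_{\hat q}\,[\varphi*(u+\ip hqq)]}{|p|}+\Big(1-\frac1{|p|}\Big)\Pi_{\hat q}h .
\]
Since $\Pi_{\hat q(t)}q(t')=O(\eta)$ for $t-\eta\le t'\le t$, the curve $\hat q$ is an $(s+O(\eta))$-path, uniformly in $h$. The margin changes by $O(\eta)$. Take $\eta$ small and apply \eqref{eq:transfer}.
\end{proof}

On a given time interval, we say that $p'$ is \emph{$s$-reachable} from $p$ if some $s$-path starts at $p$ and ends at $p'$.

\begin{lemma}\label{lem:cap}
Let $c:[0,T]\to\Sp$ and $\beta:[0,T]\to[0,\pi/2)$ be $C^1$, with $\beta>0$ on $(0,T]$ and
\begin{equation}\label{eq:cap}
\dot\beta+|\dot c+\cos\beta\;\Pi_ch|\le s+\ip hc\sin\beta .
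\end{equation}
Then every point of $C(c(T),\beta(T))$ is $s$-reachable from some point of $C(c(0),\beta(0))$.
\end{lemma}
\begin{proof}
Starting from the given point at time $T$, solve $\dot q=-\Pi_q(h+sc/\sin\beta)$ backward on $(0,T]$. The function $G=\cos\beta-\ip qc$ satisfies $\dot G=\Psi(t,q)$, where
\[
\Psi=-\dot\beta\sin\beta-\ip q{\dot c}+\ip h{\Pi_qc}+s|\Pi_qc|^2/\sin\beta .
\]
A boundary point of the cap has the form $q=\cos\beta\,c+\sin\beta\,e$ with a unit vector $e\perp c$. At such a point, \eqref{eq:cap} gives
\[
\frac{\Psi}{\sin\beta}=-\dot\beta-\ip{e}{\dot c+\cos\beta\,h}+\ip hc\sin\beta+s\ge0 .
\]
On a compact subinterval of $(0,T]$, $\Psi$ is Lipschitz in $q$, and the distance from $q$ to the boundary of the cap is $O(|G|)$. Hence $\dot G\ge-\Lambda|G|$ there for some constant $\Lambda$. A positive value of $G$ would therefore force $G(T)>0$, so $G\le0$ throughout.

Inside the cap we have $|\Pi_qc|\le\sin\beta$. Thus $q$ is an $s$-path, and it extends to $t=0$ by continuity.
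\end{proof}

\begin{corollary}\label{cor:cap}
The following hold on any interval of length $T$.
\begin{enumerate}
\item[(a)] Let $0<\beta<\pi/2$ and $T(s-\sin\beta)\ge\beta$. The set of points $s$-reachable from a given point contains a cap of radius $\beta$. So does the set of points from which a given point is $s$-reachable.
\item[(b)] Let $s_0=\sqrt3/2$, and let $c$ solve
\begin{equation}\label{eq:guide}
\dot c=\frac{1+2\ip hc}{2(2+\ip hc)}\;\Pi_ch .
\end{equation}
Then $-c$ is an $s_0$-path. For each $t$, every point of $C(c(t),\pi/3)$ is $s_0$-reachable on $[0,t]$ from $C(c(0),\pi/3)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Lemma \ref{lem:cap} with radius $\beta t/T$ and $\dot c=-\cos(\beta t/T)\Pi_ch$, starting at the given point. The second assertion follows by reversing time and the sign of $h$.

For (b), put $b=\ip hc$ and $Y=3\Pi_ch/(4+2b)$. Since $|\Pi_ch|^2\le1-b^2$ and
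\[
(2+b)^2-3(1-b^2)=(1+2b)^2\ge0,
\]
we have $|Y|\le s_0$. The control of $-c$ is $Y$. Also $\dot c+\frac12\Pi_ch=(1+b)Y$, which gives \eqref{eq:cap} with $\beta=\pi/3$ and $s=s_0$.
\end{proof}

On a given interval, call a point an \emph{$s$-source} if every point is $s$-reachable from it. Call it an \emph{$s$-sink} if it is $s$-reachable from every point. The next lemma is what allows a finite team to reuse its members.

\begin{lemma}\label{lem:dichotomy}
Let $s\ge0$, $\varepsilon>0$, and $T\ge\pi/\varepsilon$. For every $s$-path $\gamma$ on $[0,T]$, either $\gamma(0)$ is an $(s+\varepsilon)$-source or $\gamma(T)$ is an $(s+\varepsilon)$-sink. In particular, $[0,T]$ has both an $\varepsilon$-source and an $\varepsilon$-sink.
\end{lemma}
\begin{proof}
\textbf{Removing the drift:} Let $u$ be the control of $\gamma$. The skew matrix $A=u\gamma^\top-\gamma u^\top$ has operator norm at most $s$. Let $\Phi_t$ be the flow of $\dot q=Aq-\Pi_qh$ on $\Sp$, and let $g=\gamma(0)$. Then $\Phi_t(g)=\gamma(t)$. Any two solutions satisfy
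\[
\tfrac{d}{dt}|q-q'|^2=(\ip hq+\ip h{q'})\,|q-q'|^2 .
\]
With $\lambda_t(p)=\exp\int_0^t\ip{h(\tau)}{\Phi_\tau(p)}\,d\tau$, it follows that
\begin{equation}\label{eq:conformal}
\lambda_t(p)\lambda_t(p')|p-p'|^2=|\Phi_t(p)-\Phi_t(p')|^2\le4 .
\end{equation}
In particular, the differential of $\Phi_t$ at $p$ multiplies lengths by $\lambda_t(p)$. So $\Phi_t(p(t))$ is an $(s+\varepsilon)$-path whenever $|\dot p|\le\varepsilon/\lambda_t(p)$.

\noindent\textbf{Two points on a circle:} Suppose that both alternatives fail. Then there are $p_1,p_2\ne g$ such that no $(s+\varepsilon)$-path joins $p_1$ to $\gamma(T)$, and none joins $g$ to $\Phi_T(p_2)$. Take a circle in $\Sp$ through $g,p_1,p_2$. Orient it so that, starting from $g$, one meets $p_2$ no later than $p_1$.

Let $a(t)$ and $b(t)$ start at $p_1$ and $g$, and move in the positive direction with speeds $\varepsilon/\lambda_t(a)$ and $\varepsilon/\lambda_t(b)$. If $a$ reached $g$, or $b$ reached $p_2$, by time $T$, then stopping it there would produce one of the excluded paths. Hence, for $0<t\le T$, the two points lie in different open arcs between $g$ and $p_1$.

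Inversion centered at $g$ maps the circle to a line. Let $y$ be the length coordinate on this line that vanishes at $p_1$ and increases with the orientation. Then
\[
|y(p)-y(p')|=\frac{|p-p'|}{|p-g|\,|p'-g|}.
\]
Put $\xi=y(a)>0$ and $\zeta=-y(b)>0$, so that $\dot\xi>0>\dot\zeta$. By the last formula and \eqref{eq:conformal},
\[
\frac{\dot\xi\,|\dot\zeta|}{(\xi+\zeta)^2}=\frac{|\dot a|\,|\dot b|}{|a-b|^2}\ge\frac{\varepsilon^2}4 .
\]
The arithmetic--geometric mean inequality now gives
\[
\frac d{dt}\Big(2\arctan\sqrt{\xi/\zeta}\Big)=\frac{\dot\xi\zeta+\xi|\dot\zeta|}{\sqrt{\xi\zeta}\,(\xi+\zeta)}\ge\varepsilon .
\]
The differentiated function takes values in $(0,\pi)$ on $(0,T]$. This contradicts $\varepsilon T\ge\pi$.

\noindent\textbf{Existence of sources and sinks:} Take $s=0$. Every point ends a $0$-path. If there were no $\varepsilon$-source, every point would be an $\varepsilon$-sink, and then every point would also be an $\varepsilon$-source. So a source exists. The argument for sinks is symmetric.
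\end{proof}

Finally, finitely many controls, fixed in advance, approximate all paths for all headings.

\begin{lemma}\label{lem:library}
Let $0\le s\le1$, $T\ge1$, and $\delta>0$.
\begin{enumerate}
\item[(a)] There are points $p_j\in\Sp$ and measurable $u_j:[0,T]\to\R^n$ with $|u_j|\le s$, for $1\le j\le K$, with the following property. For any heading, let $\gamma_j$ solve $\dot q=\Pi_q(u_j-h)$ with $q(0)=p_j$. Then every $s$-path on $[0,T]$ stays within $\delta$ of one of the $s$-paths $\gamma_j$.
\item[(b)] If $\gamma$ is an $s$-path on $[0,T]$ and $p$ is within $\delta$ of $\gamma(0)$, there is an $(s+2\delta)$-path from $p$ that stays within $\delta$ of $\gamma$ and ends at $\gamma(T)$. It depends causally on $\gamma$. We say that it shadows $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By the Arzel\`a--Ascoli theorem, the set of pairs $(p,U)$ with $p\in\Sp$, $U(t)=\int_0^tu$, and $|u|\le s$ is totally bounded in the uniform norm. Choose a finite $\eta$-net $(p_j,U_j)$ in this set, and put $u_j=\dot U_j$.

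An $s$-path with control $u$ solves $\dot\gamma=\Pi_\gamma(u-h)$. Take $j$ with $(p_j,U_j)$ $\eta$-close to $(\gamma(0),U)$, and write
\[
\dot\gamma-\dot\gamma_j=\Pi_\gamma(u-u_j)+(\Pi_\gamma-\Pi_{\gamma_j})(u_j-h).
\]
Integrate the first term by parts, using $\|\frac{d}{dt}\Pi_\gamma\|\le4$. This gives
\[
|\gamma(t)-\gamma_j(t)|\le(2+4T)\eta+4\int_0^t|\gamma-\gamma_j| .
\]
Gr\"onwall's inequality proves the claim for a small $\eta$ that does not depend on $h$.

(b) Write $p=e^B\gamma(0)$ with $B$ skew and $\|B\|\le\delta$. Put $R=e^{(1-t/T)B}$ and $q=R\gamma$. Since $R\Pi_\gamma=\Pi_qR$,
\[
\dot q+\Pi_qh=-Bq/T+R(\dot\gamma+\Pi_\gamma h)+\Pi_q(h-Rh).
\]
The norm of the right side is at most $s+2\delta$.
\end{proof}

\section{Optimal Enclosing Protocols in $\Hn$}\label{sec:causal}
We begin with $n+1$ followers, for which it is enough to steer the attitude of a rigid formation.

\begin{theorem}\label{thm:simplex}
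Under Assumption \ref{ass:leader}, $\sigma_{n+1}=\Sigma(\sqrt{1-n^{-2}})$. Every larger speed is achieved by a rotating regular simplex centered at the leader.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}(i). Let $p_0,\dots,p_n\in\Sp$ be the vertices of a regular simplex. Its margin is $1/n$, and its facets have circumradius $s=\sqrt{1-n^{-2}}$.

Fix $w\in\Sp$, and consider the balls of radius $s$ in $w^\perp$ centered at the points $y_i=\Pi_wp_i$. Any $n$ of them contain the projection of the corresponding facet center. Since $\dim w^\perp=n-1$, Helly's theorem gives a point common to all of them. Hence the center $z=z(w)\in w^\perp$ of the smallest ball containing the $y_i$ satisfies $|y_i-z|\le s$. Being the unique minimizer of $\max_i|y_i-z|$ on the unit ball, $z(w)$ is continuous in $w$.

Put $\Omega(w)=zw^\top-wz^\top$ and $a_i=\ip{p_i}{w}$. Then
\[
\Omega(w)p_i+\Pi_{p_i}w=\ip{y_i-z}{y_i}\,w-a_i(y_i-z).
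\]
The squared norm of this vector is at most $|y_i-z|^2(|y_i|^2+a_i^2)\le s^2$. Extend $\Omega$ to the unit ball by $\Omega(\lambda w)=\lambda\Omega(w)$ for $0\le\lambda\le1$. The extension is continuous and obeys the same bound.

Approximate $\Omega$ uniformly within $\varepsilon$ by a smooth skew-valued map $\Omega_\varepsilon$, and solve
\[
\dot R=R\,\Omega_\varepsilon(R^\top h),\qquad R(0)=I .
\]
The smooth bearings $q_i=Rp_i$ form a causal $(s+\varepsilon)$-scheme. Apply \eqref{eq:transfer} and let $\varepsilon\to0$.
\end{proof}

The advantage of the simplex over parallel transport vanishes as $n\to\infty$. Larger teams retain the full planar advantage. They use the set $C(c,\pi/3)\cup\{-c\}$, with many followers in the cap and one scout opposite to it.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:leader}, for every $n\ge2$ and $r>0$,
\[
\lim_{N\to\infty}\sigma_N=\sqrt{1+\tfrac34\sinh^2r}.
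\]
If $n=2$, then $\sigma_N$ equals this limit for all $N\ge3$. If $n\ge3$, then $\sigma_N$ exceeds it for all $N$.
\end{theorem}
\begin{proof}
Let $s_0=\sqrt3/2$ and $0<\delta\le1/10$. By Theorems \ref{thm:lower} and \ref{thm:simplex} and Lemma \ref{lem:realize}, it suffices to construct a causal $(s_0+5\delta)$-scheme with finitely many followers.

Put $s_1=s_0+\delta$ and $T=\pi/\delta$. Take $(p_j,u_j)_{j\le K}$ from Lemma \ref{lem:library}(a) for $s_1,T,\delta$. Since every point starts a $0$-path, every point of $\Sp$ is within $\delta$ of some $p_j$. Write $C(c)=C(c,\pi/3)$, and let $J(c)$ be the set of indices $j$ such that $p_j$ is within $\delta$ of $C(c)$. We use
\[
N=1+K+K^2(K+1)
\]
followers and divide time into rounds of length $T$.

\noindent\textbf{Arrangement at the start of a round:} There is a point $c_0\in\Sp$ such that one follower, the \emph{scout}, is within $\delta$ of $-c_0$. For every $j\in J(c_0)$, one follower, \emph{guard $j$}, is within $2\delta$ of $p_j$. These followers are distinct, and all others are \emph{reserves}. We set up such an arrangement at time zero. We now describe one round, written as $[0,T]$, and show that it restores the arrangement.

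\noindent\textbf{Motion during the round:} Let $c$ solve \eqref{eq:guide} with $c(0)=c_0$. The scout shadows $-c$, and guard $j$ shadows $\gamma_j$.

There are at least $K^2(K+1)$ reserves. Hence some $p\in\{p_1,\dots,p_K\}$ has at least $K(K+1)$ reserves within $\delta$ of it. For each $j$ such that $p_j$ is within $\delta$ of $p$, a separate group of $K+1$ of these reserves shadows $\gamma_j$. All remaining followers move along $0$-paths.

Each shadowing starts at distance at most $2\delta$. So all bearings are $(s_1+4\delta)$-paths, and all are causal. Lemma \ref{lem:library} gives two properties.
\begin{enumerate}
\item[(A)] For every $s_1$-path starting in $C(c_0)$, some guard stays within $3\delta$ of it and ends within $\delta$ of its endpoint.
\item[(B)] For every point that is $s_1$-reachable from $p$, at least $K+1$ followers end within $\delta$ of it.
\end{enumerate}

\noindent\textbf{Enclosure during the round:} By Corollary \ref{cor:cap}(b), every point of $C(c(t))$ lies at time $t$ on an $s_0$-path from $C(c_0)$. Continue that path to time $T$ as a $0$-path. By (A), some guard is within $3\delta$ of the point at time $t$. The scout is within $\delta$ of $-c(t)$.

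Every point of $\Sp$ is within $\pi/3$ of $C(c(t))\cup\{-c(t)\}$. The margin of the team is therefore at least $\frac12-3\delta\ge\frac15$.

\noindent\textbf{Restoring the arrangement:} At time $T$, the heading on $[0,T]$ is known. We find $c_1\in\Sp$ such that all of $C(c_1)$ is $s_1$-reachable from $p$ and some follower is within $\delta$ of $-c_1$.

If all of $C(c(T))$ is $s_1$-reachable from $p$, take $c_1=c(T)$ and keep the scout.

Otherwise, some point of $C(c(T))$ is not an $s_1$-sink. By Corollary \ref{cor:cap}(b), it ends an $s_0$-path that starts at some $g\in C(c_0)$. By Lemma \ref{lem:dichotomy}, $g$ is an $s_1$-source. Property (A) then shows that every point of $\Sp$ has a guard within $\delta$ at time $T$. Since $T(s_1-s_0)=\pi$, Corollary \ref{cor:cap}(a) provides a cap $C(c_1)$ that is $s_1$-reachable from $p$. A guard within $\delta$ of $-c_1$ becomes the new scout.

In either case, (B) gives at least $K+1$ followers within $2\delta$ of $p_j$ for each $j\in J(c_1)$. There are at most $K$ such indices. We can therefore choose new guards one at a time, distinct from each other and from the scout. The arrangement now holds with $c_1$ in place of $c_0$, and the rounds can be repeated forever.
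\end{proof}

\section{Extension to Followers with Preview}\label{sec:preview}
The leader in Theorem \ref{thm:lower}(ii) chooses each turn after observing the followers. If its route is announced beforehand, the weaker bound in part (iii) becomes sharp.

\begin{theorem}\label{thm:preview}
Under Assumption \ref{ass:leader}, for every $n\ge2$ and $r>0$,
\[
\lim_{N\to\infty}\sigma_N^{\rm p}=\sqrt{1+\tfrac12\sinh^2r}.
\]
Every larger speed is achieved by a finite team with a finite preview horizon that does not depend on the heading.
\end{theorem}
\begin{proof}
Let $1/\sqrt2<s<1$. By Theorem \ref{thm:lower}(iii) and Lemma \ref{lem:realize}, it suffices to construct an $s$-scheme with finite preview. Choose $\beta\in(\pi/4,\pi/2)$ with $\sin\beta<s$, and put
\[
T=\max\{\pi/s,\ \beta/(s-\sin\beta)\},\qquad m_0=-\cos2\beta>0 .
\]
Choose $N_0$ such that every nonempty subset of $\Sp$ contains an $m_0/4$-net with at most $N_0$ points.

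\noindent\textbf{One checkpoint per period:} A \emph{unit} consists of two squads of $N_0$ followers each. At time $0$, the first squad is at an $s$-source $g$ for $[0,T]$, and the second is at a common point $p$. By Lemma \ref{lem:dichotomy}, we can choose an $s$-sink $p'$ for $[T,2T]$ and an $s$-source $g'$ for $[2T,3T]$.

Corollary \ref{cor:cap}(a) provides caps $C^-$ and $C^+$ of radius $\beta$ with the following properties. Every point of $C^-$ is $s$-reachable from $p$ on $[0,T]$. From every point of $C^+$, the point $g'$ is $s$-reachable on $[T,2T]$.

If the caps meet, the second squad travels through a common point to $g'$. The first squad spreads over an $m_0/4$-net of $\Sp$ at time $T$ and then gathers at $p'$.

If the caps are disjoint, the first squad spreads over an $m_0/4$-net of $C^+$ at time $T$ and then gathers at $g'$. The second spreads over such a net of $C^-$ and then gathers at $p'$. In this case the cap centers are more than $2\beta$ apart. Three points of $\Sp$ have mutual distances summing to at most $2\pi$, so every point is within $\pi-\beta$ of one of the centers. It is thus within $\pi-2\beta$ of $C^-\cup C^+$, and $m(C^-\cup C^+)\ge m_0$.

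In both cases, the unit has margin at least $3m_0/4$ at the checkpoint $T$. At time $2T$, one squad is at $g'$ and the other is at $p'$. The procedure can therefore be repeated with period $2T$, looking at most $3T$ ahead.

\noindent\textbf{Covering all times:} Bearings move at speed at most $2$. So a unit has margin at least $m_0/2$ within time $m_0/8$ of each checkpoint. Extend $h$ by $h(0)$ to negative times. Use finitely many units whose starting times form an $m_0/8$-net of $[-2T,0]$. Their restriction to $t\ge0$ is the required scheme.
\end{proof}

The protocols also serve as virtual targets for second-order agents.

\begin{corollary}\label{cor:double}
Let $\sigma$ exceed the threshold in Theorem \ref{thm:simplex}, \ref{thm:main}, or \ref{thm:preview}, and let $x_i^*$ be the smooth trajectories constructed there for speed $\sigma$. Double-integrator followers that track the $x_i^*$ with \eqref{eq:controller} satisfy (F1)--(F3) from arbitrary initial positions and velocities.
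\end{corollary}
\begin{proof}
Lemma \ref{lem:track} gives (F1), and it gives (F2) because parallel transport is isometric. The difference between actual and virtual bearings tends to zero. The virtual margin is bounded below by a positive constant, so (F3) follows.
\end{proof}

\section{Numerical Example}\label{sec:example}
Consider three equally spaced followers in $\mathbb H^2$, as in the example of \cite{source}. Let $\theta_i$ be the oriented angle from $h$ to $q_i$. Rotate the triangle relative to the parallel frame at the physical angular velocity
\begin{equation}\label{eq:third}
\omega=-\tfrac16\,|h|\tanh r\,\sin3\theta_1,
\end{equation}
with $\omega=0$ when $h=0$. Since $\sin3\theta_i=\sin3\theta_1$, the controls \eqref{eq:path} satisfy
\[
|u_i|\le\big|\sin\theta_i+\tfrac16\sin3\theta_i\big|=\big|\tfrac32\sin\theta_i-\tfrac23\sin^3\theta_i\big|\le\tfrac{\sqrt3}2 .
\]
By \eqref{eq:transfer}, this law attains the threshold of Theorem \ref{thm:main} exactly. The same trigonometric inequality underlies third-harmonic injection in three-phase inverters \cite{houldsworth}.

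Table \ref{tab:values} evaluates the thresholds from the formulas above, at the radius $0.8$ used in \cite{source} and at a larger radius.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Team & $s^2$ & $r=0.8$ & $r=3$\\
\hline
Parallel transport & $1$ & $1.337$ & $10.068$\\
Four followers in $\mathbb H^3$ & $8/9$ & $1.304$ & $9.498$\\
Three followers in $\mathbb H^2$ & $3/4$ & $1.262$ & $8.733$\\
$N\to\infty$, any $n$ & $3/4$ & $1.262$ & $8.733$\\
$N\to\infty$ with preview, any $n$ & $1/2$ & $1.181$ & $7.154$\\
\hline
\end{tabular}
\caption{Speed thresholds $\Sigma(s)$ for a unit-speed leader}
\label{tab:values}
\end{table}

\section{Conclusion}\label{sec:conc}
We have determined the speed at which a finite team can keep a leader enclosed at distance $r$ in $\Hn$. In the squared speed, the coefficient of $\sinh^2r$ is $1$ for parallel transport. Its infimum is $3/4$ for causal protocols and $1/2$ with preview, in every dimension $n\ge2$. Exponential growth in $r$ is therefore unavoidable, although parallel transport is not optimal for more than $n$ followers.

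The team in Theorem \ref{thm:main} is very large and centrally coordinated. For $n\ge3$, we have not determined the individual values $\sigma_N$ with $N\ge n+2$, or whether the rate in Theorem \ref{thm:lower}(ii) is sharp. Our lower bounds use increasingly sharp turns, so the thresholds may be smaller for a leader with bounded acceleration. Collision avoidance within the large teams also remains to be studied.

\end{document}
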